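# Sharp Sample Bounds for PRMs at Generic Narrow Passages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering bounds for probabilistic roadmaps (PRMs) charge about $\delta^{-d}$ samples for a passage of clearance $\delta$ in dimension $d$. We determine what a given passage actually costs. Fix a problem with piecewise smooth obstacles, and grow the obstacles until a small slack $\delta$ remains before a passage closes and the query becomes infeasible. Under explicit nondegeneracy conditions, which hold after almost every cubic perturbation of the constraints, a PRM with a fixed connection radius needs $\Theta(\delta^{-\lambda})$ uniform samples. The exponent is given by one of four formulas in the dimension and the numbers of contacts, selected by the type of the passage and a curvature test. It never exceeds $d-\frac12$, and in the plane it can only be $\frac14,\frac12,\frac34$ or $\frac32$. For the type of passage formed by smooth obstacles, we also find the exponents of the KNN PRM with logarithmic $K$ and, given at least two contacts, of PRM\*. When such a passage admits lines of sight that do not graze obstacles elsewhere, we obtain the limiting failure probability with an explicit constant. The constants depend on the problem, and degenerate passages, such as corridors with parallel walls, are not covered.

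## 1 Introduction

A task and motion planning (TAMP) system must decide how many samples to give each of its motion planning problems. Shaw, Curtis, Kaelbling, Lozano-Pérez and Roy [14] base this decision on a covering argument: $O(\delta^{-d}\log(1/\delta))$ samples suffice to find a path of clearance $\delta$. Even their numerically refined bound is too large by two to three orders of magnitude in the plane, and by more in higher dimensions. They observe that roadmaps must be crossing passages without covering them, and they ask for a theory of passages that are narrow in only some directions.

A better worst-case bound cannot say what a particular problem costs. We therefore fix the problem and vary one parameter, such as the size of the held object. At a critical size, the last passage between start and goal closes. We ask how many samples are necessary and sufficient when the size is $\delta$ below the critical one.

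This paper answers the question for generic piecewise smooth obstacles, provided that the start and goal themselves keep positive clearance. The passage then closes at a single configuration, in one of two ways, which we call a *saddle* and a *gate*. We prove three results.

- For a fixed connection radius, we give matching upper and lower bounds $\Theta(\delta^{-\lambda})$ for both types (Theorem 1).
- At a saddle that admits lines of sight, the roadmap crosses by a single long edge, long before any sample lands in the passage. Under a no-grazing condition, we find the sample count up to a factor $1+o(1)$ (Theorem 2).
- At a saddle, the connection rule changes the exponent (Theorem 3). Between two discs, a fixed radius, the KNN rule with logarithmic $K$, and the PRM\* radius have exponents $\frac34$, $\frac32$ and $2$.

All results concern uniform sampling, straight edges in $\mathbb R^d$, and sufficiently small $\delta$. Proofs are in the supplemental material after the references.

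## 2 Background and Problem Formulation

Let $X\subset\mathbb R^d$, $d\ge2$, be a compact box. Let $g_1,\dots,g_m$ be smooth functions on $\mathbb R^d$, called *constraints*, and let $\mathcal O$ be a nonempty family of nonempty sets of indices. At size $\rho$, each $O\in\mathcal O$ defines the obstacle $\bigcap_{i\in O}\{g_i\le\rho\}$. Obstacles may thus have edges and corners, and may overlap. The free space is $\{x\in X:f(x)>\rho\}$, where
$$f=\min_{O\in\mathcal O}\max_{i\in O}g_i .$$

Let $\rho^*$ be the supremum of the sizes at which a free path joins the start $x_s$ to the goal $x_g$. We assume throughout that
$$\max_{\partial X}f<\rho^*<\min\{f(x_s),f(x_g)\}.\tag{1}$$
The first inequality says that the outer walls are among the obstacles. The second says that the query becomes infeasible because a passage closes. We subtract $\rho^*$ from every constraint and write
$$F_\delta=\{x\in X:f(x)>-\delta\}.$$
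The query is feasible in $F_\delta$ for every *slack* $\delta>0$, while $x_s$ and $x_g$ lie in different components of $F_0$.

We use the PRM of [7,14]. It draws $n$ independent uniform samples from $F_\delta$. The radius PRM joins each sample and each query point to every sample within distance $r$ whenever the segment is free. The KNN PRM tries the $K$ nearest samples instead. The PRM *succeeds* if it connects $x_s$ to $x_g$.

For a point $p$, let $I=\{i:g_i(p)=0\}$ be its set of *contacts*, and put
$$k=|I|,\qquad a_i=\nabla g_i(p),\qquad q_i(v)=\tfrac12v^\top\nabla^2g_i(p)\,v,\qquad T=\{v:a_i\cdot v=0\ \ \forall i\in I\}.$$

**Definition 1 (Transparent and opaque pairs).** Let $A,B\subset I$ be disjoint and either both empty or both nonempty. Put $L=I\setminus(A\cup B)$. The pair $(A,B)$ is *transparent* if some $v\neq0$ satisfies
$$a_i\cdot v>0\ \ (i\in A),\qquad a_i\cdot v<0\ \ (i\in B),\qquad a_l\cdot v=0,\ \ q_l(v)>0\ \ (l\in L).\tag{2}$$
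It is *opaque* if no $v\ne0$ satisfies (2) even with the strict inequalities made weak.

The line through $p$ in such a direction violates the constraints in $A$ before $p$ and those in $B$ after $p$. It grazes the constraints in $L$, which curve away from it.

**Definition 2 (Regular problem).** The problem is *regular* if there is a point $p\in X$ with the following properties.

- **(R1)** At every $x\in X\setminus\{p\}$, the gradients of the constraints that vanish at $x$ are linearly independent.
- **(R2)** Up to scale, there is exactly one relation $\sum_{i\in I}\mu_ia_i=0$. Every $\mu_i$ is nonzero, and $Q=\sum_i\mu_iq_i$ is nondegenerate on $T$.
- **(R3)** Every pair $(A,B)$ at $p$ is transparent or opaque.

**Proposition 1 (Regularity is generic).** *Add a polynomial of degree at most three to each constraint. For almost every choice of the coefficients, every query satisfying (1) gives a regular problem.*

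## 3 Sharp Bounds for Radius PRMs

We first describe the passage. Call $A\subset I$ a *face* if $A\cup\{i:g_i(p)<0\}$ contains no member of $\mathcal O$. The faces are the sets of contacts that can be violated together near $p$ without a collision.

**Lemma 1 (Two types of passage).** *Under (R1) and (R2), the $\mu_i$ can be scaled to be positive with sum one, and one of the following holds.*

- ***Saddle.*** *The empty set is the only face, and $Q$ has exactly one positive eigenvalue on $T$. Here $1\le k\le d$.*
- ***Gate.*** *There is a nonempty face, $I$ is not a face, and $Q$ is negative definite on $T$. Here $2\le k\le d+1$. For each nonempty face $A$, the points near $p$ with $\{i\in I:g_i\le0\}=A$ lie in one component $[A]$ of $F_0$. The components of $x_s$ and $x_g$ have this form, and $[A]\ne[B]$ implies $A\cap B=\emptyset$.*

Two discs about to touch form a saddle. A corner about to touch a wall forms a gate. If each constraint is an obstacle by itself, only saddles occur.

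We assign exponents to pairs as follows. At a saddle, the only relevant pair is $(\emptyset,\emptyset)$, and we call the saddle transparent or opaque accordingly. At a gate, the relevant pairs consist of nonempty faces with $[A]\neq[B]$, and $\ell=|L|\le k-2$ counts the grazed contacts.

| | transparent | opaque |
|---|---|---|
| saddle | $\dfrac{d+2k-3}{4}$ | $\dfrac{d+k-1}{2}$ |
| gate | $\dfrac{d+k+\ell-3}{4}$ | $\dfrac{(d+k-1)(d+k-2)}{2(d+2k-\ell-3)}$ |

At a saddle, let $\lambda$ be its entry in the table. A gate may offer several ways through. Form the finite graph that joins $[A]$ to $[B]$ with the tabulated weight, and let $\lambda$ be the least number such that edges of weight at most $\lambda$ connect the components of $x_s$ and $x_g$.

**Theorem 1 (Sample complexity of a regular problem).** *Fix a regular problem and a radius $r\in(0,\infty]$. There are $c,C,\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and all $n\ge1$, the radius PRM satisfies*
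$$1-Ce^{-cn\delta^\lambda}\ \le\ \mathbf P(\text{success})\ \le\ Cn\delta^\lambda .$$
*Thus $\Theta(\delta^{-\lambda})$ samples are necessary and sufficient for any fixed failure probability $\gamma\in(0,1)$.*

Every entry of the table is at most $d-\frac12$. The best clearance of a solution is $\Theta(\delta)$, except at saddles with $k=1$ and gates with $k=2$, where it is $O(\sqrt\delta)$ and $\lambda=(d-1)/4$. So on every regular problem, the covering bound overestimates the needs of a fixed-radius PRM by a power of $1/\delta$.

The formulas have a simple interpretation. The passage has width about $\delta$ in $k-1$ directions and $\sqrt\delta$ in the others. Its volume is therefore of order $\delta^\nu$, where
$$\nu=\frac{d+k-1}{2}.$$
An opaque saddle requires a sample in this volume. A transparent passage requires only that one of about $n^2$ pairs of samples be aligned with it, as in the birthday problem. An opaque gate is crossed by an edge with one end close to the passage and the other farther away. Balancing the rarity of the two ends gives the last formula.

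At a transparent saddle we can also find the constant. Let $e\in T$ be a unit eigenvector of $Q|_T$ with positive eigenvalue, and let
$$\Omega_0=\{v\in T:|v|=1,\ e\cdot v>0,\ q_i(v)>0\ \ \forall i\in I\}.$$
Give $\Omega_0$ surface measure, or counting measure if $\dim T=1$. Let $D(v)$ be the set of $(\tau_1,\tau_2)\in(0,\infty)^2$ such that $\tau_1+\tau_2<r$ and $f(p+\tau v)>0$ for all $\tau\in[-\tau_1,\tau_2]\setminus\{0\}$. Let $J$ be the $(k-1)$-volume spanned by any $k-1$ of the vectors $\mu_ia_i$, with $J=1$ if $k=1$. Define
$$W(v)=\frac{2^{k-1}\pi^{(d-1)/2}}{\Gamma\!\left(k+\frac{d-1}2\right)J^2}\sqrt{\frac{\prod_{i\in I}\mu_iq_i(v)}{|\det Q|_T|}},\qquad
\kappa=\int_{\Omega_0}W(v)\iint_{D(v)}(\tau_1+\tau_2)^{d-1}\,d\tau_1d\tau_2\,dv .$$
Then $0<\kappa<\infty$. The *no-grazing condition* is that $\kappa$ does not change when $f>0$ is replaced by $f\ge0$ in the definition of $D(v)$. It holds, for example, when the contact constraints are convex and $r$ is small.

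**Theorem 2 (Limit law).** *Fix $r$ and a regular problem with a transparent saddle that satisfies the no-grazing condition. If $\delta\to0$ and $n\delta^\lambda/\operatorname{vol}(F_0)\to z\in(0,\infty)$, then the failure probability of the radius PRM tends to $e^{-\kappa z^2}$. Consequently, the least sample count with failure probability at most a fixed $\gamma\in(0,1)$ is*
$$(1+o(1))\operatorname{vol}(F_0)\sqrt{\frac{\ln(1/\gamma)}{\kappa}}\;\delta^{-(d+2k-3)/4}.$$

## 4 Extension to KNN PRMs and Shrinking Radii

A fixed radius leads to order $n^2$ edge tests, so practical planners use sparser rules. The two standard choices are $\Theta(\log n)$ nearest neighbors and the PRM\* radius $\Theta((\log n/n)^{1/d})$ [7]. They produce similar graphs in open space, but not in a passage.

**Theorem 3 (Sparse connection rules).** *Fix a regular problem with a saddle, and a constant $C_1$ that is sufficiently large for this problem. Let $n=\lceil\delta^{-\chi}\rceil$ with $\chi>0$ fixed, and let $\delta\to0$.*

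1. *For the KNN PRM with $K=\lceil C_1\log n\rceil$, the success probability tends to $0$ if $\chi<\nu$ and to $1$ if $\chi>\nu$.*
2. *Suppose $k\ge2$. For the radius PRM with $r_n=C_1(\log n/n)^{1/d}$, the success probability tends to $0$ if $\chi<d$ and to $1$ if $\chi>d$.*

Where the free space is thin, the $K$ nearest samples are far away, so KNN edges lengthen automatically. A prescribed radius does not adapt. Since $\nu\le d-\frac12$ at a saddle, the KNN rule saves a power of $1/\delta$. It does not, however, benefit from transparency.

## 5 Examples

### 5.1 Two Passages of the Same Width

Consider a regular planar problem whose last passage lies between discs of radii $R_1$ and $R_2$, with signed distances as constraints near $p$. Then $\delta$ is the clearance, and the passage is a transparent saddle with $k=2$. Suppose no other obstacle is within distance $r$ of $p$. Then $\kappa=16r^3/(9\sqrt{R_1+R_2})$, and Theorem 2 gives the sample count
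$$(1+o(1))\,\tfrac34\operatorname{vol}(F_0)\,(R_1+R_2)^{1/4}\,r^{-3/2}\sqrt{\ln(1/\gamma)}\;\delta^{-3/4}.$$

Now let the passage lie between a disc and the concave wall of a circular room. The radii can be chosen so that the width of the gap agrees with the previous one to second order. This saddle is opaque, and it needs $\Theta(\delta^{-3/2})$ samples. Thus clearance and the second-order width profile do not determine even the exponent.

For $d=6$, a transparent saddle with two contacts has exponent $\frac74$ for a fixed radius, $\frac72$ for the KNN rule, and $6$ for PRM\*.

### 5.2 Random Object Sizes in TAMP

The experiments in [14] randomize the size of the held object. In our model, suppose that $\delta$ is uniform on $(0,\delta_0)$ and that every call to a fixed-radius PRM receives $n$ samples. Integrating Theorem 1 over $\delta$ shows that a fraction $\Theta(n^{-1/\lambda})$ of these feasible calls fail. A uniform budget therefore gives only polynomial reliability, although each individual problem is solved with exponentially small failure probability.

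## 6 Related Work

Kavraki et al. [8] bound the sample count in terms of clearance and path length. Tsao et al. [17] and Panasoff and Solovey [10] study deterministic covers, and Shaw et al. [14] study random ones. These results protect against all problems of a given clearance. Karaman and Frazzoli [7] and Solovey and Kleinbort [16] analyze connection rules as $n\to\infty$ with the clearance fixed.

The idea that visibility governs PRM performance is developed by Hsu et al. [5,6], whose expansiveness parameters give sufficient sample counts. Salzman et al. [13] classify passages by their dimension as a problem is tightened, and Livnat et al. [9] guide sampling toward contact manifolds. The closest earlier result on generic inputs is the smoothed analysis of Chaudhuri and Koltun [2], which gives polynomial upper bounds for perturbed polyhedral obstacles in fixed dimension. Georgiou et al. [3] estimate line-of-sight connectivity through a small hole in a wall in wireless networks. We know of no earlier matching bounds for generic passages.

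The topological input is classical. Lemma 1 is an instance of Morse theory for piecewise smooth functions [1], and we prove it for completeness. In robotics, Rimon and Blake [11] use stratified Morse theory to locate the configuration at which a cage opens. The form $Q$ corresponds to the relative curvature form of Rimon and Burdick [12]. Our contribution is the analysis of random roadmaps at these configurations.

## 7 Conclusion

For regular problems near infeasibility, we have determined the sample complexity of the fixed-radius PRM up to constants. It depends on the contacts at the closing passage and on whether a straight line can graze them. At saddles, the choice of connection rule can change it by a power of $1/\delta$.

Several limitations remain. The constants in Theorem 1 are not uniform over problems, and fewer samples need not mean fewer edge tests. Theorem 3 does not treat gates. Engineered environments are often not regular: the parallel-walled hallway of [14] is one example. Classifying such degenerate passages is a natural next step.

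## A Supplemental Proofs

Take $p=0$. The positive constants $c,C$ may change from line to line. They may depend on the problem and on $r$, but never on $\delta$ or $n$. The slack $\delta$ is always sufficiently small, so $c\le\operatorname{vol}(F_\delta)\le C$. We write $\mathsf B_R(x)$ for a ball.

Let $U$ be an open ball about $0$ that excludes the query points and is so small that the local statements below hold on $2U$. Near $0$, put
$$S_\delta(x)=\{i\in I:g_i(x)\le-\delta\}.$$
There, $x\in F_\delta$ exactly when $S_\delta(x)$ is a face. Subsets of faces are faces.

### A.1 Proof of Lemma 1 and the Structure of the Passage

**A flow.** Let $U'$ be an open ball about $0$. By (R1), near each point of $X\setminus U'$ we can solve $\nabla g_i\cdot V=1$ for all constraints that vanish at that point. A partition of unity gives $\eta>0$ and a smooth, compactly supported field $V$ such that $\nabla g_i\cdot V=1$ wherever $|g_i|\le\eta$ within distance $\eta$ of $X\setminus U'$.

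The time-$\delta$ flow $\Phi_\delta$ of $V$ moves points by $O(\delta)$. For all $i$ and all $x\in X\setminus U'$,
$$g_i(\Phi_\delta(x))\le0\iff g_i(x)\le-\delta.\tag{3}$$

A solution path in $F_\delta$ must enter $U'$, since otherwise its image would join the components of $x_s$ and $x_g$ in $F_0$. Applying $\Phi_\delta$ to its first and last pieces outside $U'$, with $U'$ arbitrarily small, proves:

$(*)$ *Every neighborhood of $0$ meets the components of both $x_s$ and $x_g$ in $F_0$.*

In particular, $\emptyset$ is a face and $I$ is not.

Suppose the $\mu_i$ had mixed signs. By Gordan's theorem, some $v$ would have $a_i\cdot v>0$ for all $i\in I$. For small $\eta$, all these constraints would increase along the segment to $\eta v$ from any point close enough to $0$. All such points of $F_0$ would lie in one component, contradicting $(*)$. So we may take $\mu_i>0$ and $\sum\mu_i=1$.

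**Coordinates.** Write $x=y+\xi$ with $y\in T$ and $\xi\in T^\perp$. These spaces have dimensions $d-k+1$ and $k-1$. The map $\xi\mapsto(a_i\cdot\xi)_{i\in I}$ is an isomorphism from $T^\perp$ onto $\{w:\sum\mu_iw_i=0\}$. In particular, for disjoint nonempty $A,B\subset I$, there is a unit vector $v_{AB}\in T^\perp$ such that $a_i\cdot v_{AB}$ is positive on $A$, negative on $B$, and zero elsewhere on $I$.

Put $h=\sum\mu_ig_i$ and $w=(g_i-h)_{i\in I}$. Since $\nabla h(0)=0$, the pair $(w,y)$ is a smooth coordinate system near $0$. Let $h_0(y)$ be the value of $h$ at the point with coordinates $(0,y)$. Then
$$\min_iw_i\le-c|w|,\qquad|\partial_wh|\le C|x|,\qquad h_0(y)=Q(y)+O(|y|^3),\qquad|\xi|\le C(|w|+|y|^2).$$
As $g_i=w_i+h$, it follows that near $0$, for $\delta\geq0$,
$$C|w|<\delta+h_0(y)\ \Longrightarrow\ S_\delta(x)=\emptyset\ \Longrightarrow\ c|w|<\delta+h_0(y).\tag{4}$$

**Case 1: there is a nonempty face.** For each face $\{j\}$, choose a direction along which $g_j$ decreases and all other contact constraints increase. Choose a small closed ball $D_j\subset F_0$ a short distance from $0$ in that direction. After shrinking $U$, the other contact constraints increase along every segment from $2U$ to $D_j$. Therefore, for small $\delta\geq0$:

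$(**)$ *If $x\in2U$ and $S_\delta(x)\cup\{j\}$ is a face, then every segment from $x$ to $D_j$ lies in $F_\delta$ and has length at most $r$.*

Every point of $F_0\cap U$ is thus joined in $F_0$ to some $D_j$. If $Q$ had a positive direction in $T$, then (4) would give a point with $S_0=\emptyset$. That point would be joined to every $D_j$, contradicting $(*)$. Hence $Q$ is negative definite on $T$.

For a nonempty face $A$, small negative multiples of $v_{A,I\setminus A}$ have $S_0=A$. Every point with $S_0=A$ is joined to all $D_j$ with $j\in A$. These points and balls therefore lie in one component $[A]$, and intersecting faces have the same component. By (4), $S_0$ is never empty near $0$, so $(*)$ shows that both query components have the form $[A]$. This is a gate.

**Case 2: $\emptyset$ is the only face.** As $s$ decreases from $1$ to $0$, the quantity $\min_ig_i=s\min_iw_i+h$ does not decrease along the path $(sw,y)$. So every point of $F_0$ near $0$ is joined in $F_0$ to $\{w=0,\ h_0>0\}$.

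By the Morse lemma, this set is locally empty or connected unless $Q|_T$ has exactly one positive eigenvalue. By $(*)$, it has exactly one. The set then has two local components, distinguished by the sign of $t=e\cdot x$. We orient $e$ so that $t<0$ corresponds to $x_s$ and $t>0$ to $x_g$; this does not affect $\kappa$. This is a saddle. ∎

**The barrier.** Let $Z_\delta=\{x\in U:S_\delta(x)=\emptyset\}$ at a gate. At a saddle, intersect this set with $\{t=0\}$. In both cases $h_0(y)\le-c|y|^2$ on $Z_\delta$. By (4), $Z_\delta$ lies in a rectangular box $\Lambda_\delta$ centered at $0$, with sides $C\sqrt\delta$ along $T$ and $C\delta$ along $T^\perp$. Its volume is $\Theta(\delta^\nu)$.

Give each $x\in F_\delta\setminus Z_\delta$ a *side*, which is a component of $F_0$, as follows.

- Outside $\frac12U$, take the component of $\Phi_\delta(x)$, using $U'=\frac12U$.
- In $U$ at a gate, take $[S_\delta(x)]$.
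- In $U$ at a saddle, take the component of $x_s$ if $t<0$ and that of $x_g$ if $t>0$.

The rules agree on $U\setminus\frac12U$. At a gate this follows from (3). At a saddle, (4) gives $|t|\ge c$ there, so $\Phi_\delta$ preserves the sign of $t$.

The side is locally constant on $F_\delta\setminus Z_\delta$; at a gate, use that $\emptyset\ne S_\delta(x')\subset S_\delta(x)$ for $x'$ near $x$. Hence **a free path whose endpoints have different sides meets $Z_\delta$.** In particular, every solution does.

**Clearance.** Since $f$ is Lipschitz, a solution in $F_{\delta/2}$ has clearance at least $c\delta$ in $F_\delta$. At a saddle with $k\ge2$, any $\{j\}$ is a non-face. At a gate with $k\ge3$, so is any $\{j,j'\}$ with $[\{j\}]\ne[\{j'\}]$. The corresponding gradients are independent, so there is a collision within $C\delta$ of each point of $Z_\delta$. In the two remaining cases, $Q$ has a negative direction in $T$, and all contacts are violated at some point of $\{w=0\}$ within distance $C\sqrt\delta$. This proves the clearance estimates stated after Theorem 1.

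### A.2 Proof of Proposition 1

We use parametric transversality [4]: if a smooth map $\Psi(u,\psi)$ is a submersion, then $0$ is a regular value of $\Psi(\cdot,\psi)$ for almost every $\psi$.

Let $\psi$ be the vector of coefficients, and let $g_i$ denote the perturbed constraints. For a nonempty index set $I$ and a unit vector $\mu\in\mathbb R^I$, put
$$\Psi_I(x,\mu,\rho;\psi)=\Big((g_i(x)-\rho)_{i\in I},\ \sum_{i\in I}\mu_i\nabla g_i(x)\Big).$$
There are $d+|I|$ equations in $d+|I|$ unknowns $(x,\mu,\rho)$. Cubics can interpolate values and gradients at two distinct points. So $\Psi_I$ is a submersion in $\psi$, and so is the pair $(\Psi_I,\Psi_{I'})$ at distinct points $x,x'$ with a common $\rho$.

The paired system has fewer unknowns than equations, as does $\Psi_I$ restricted to $\mu_j=0$. For almost every $\psi$, these systems have no zeros, and $\Psi_I$ has an invertible Jacobian at each of its zeros.

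Thus each level $\rho$ has at most one point with dependent contact gradients. The level $\rho^*$ has one in $X$, since otherwise (3) would hold on all of $X$ and the query would be feasible in $F_0$. This gives (R1).

At this point no nontrivial relation has a zero coefficient, so the relation is unique up to scale. Suppose $y\neq0$ were in the kernel of $Q|_T$. Then $\sum\mu_i\nabla^2g_i\,y\in T^\perp$ would equal $-\sum\dot\mu_ia_i$ for some $\dot\mu\perp\mu$. The vector $(y,\dot\mu,0)$ would lie in the kernel of the Jacobian. This proves (R2), and Lemma 1 lets us take $\mu>0$.

For (R3), fix $I,A,B$. The zeros $(x,\mu,\rho,\psi)$ of $\Psi_I$ with $\mu>0$ and gradients of rank $|I|-1$ form a manifold of the same dimension as the coefficient space. Adding $s|\cdot-x|^2$ to each $g_i$, $i\in I$, defines a flow on this manifold without fixed points. It preserves the $a_i$ and adds $s|v|^2$ to each $q_i(v)$.

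If $v$ solves the weak form of (2) at time $s$, then (2) is solvable at every later time: use $v$, adding a small multiple of $v_{AB}$ if $A,B\ne\emptyset$. So each orbit contains at most one point where the pair is neither transparent nor opaque. These points form a Borel set, which is null by Fubini's theorem. Its projection to the coefficient space is also null. ∎

### A.3 Three Estimates

**Lemma 2 (Open space).** *Let $H$ be a fixed compact subset of one component of $F_0$. With probability at least $1-Ce^{-cn}$, the radius PRM connects all samples and query points in $H$.*

*Proof.* This is the covering argument of [8]. Enlarge $H$ to be compact and connected. Cover it by finitely many balls of radius $\alpha$ centered in $H$, where $4\alpha<\min\{r,\operatorname{dist}(H,\partial F_0)\}$. Points in intersecting balls are joined by free segments of length at most $r$. With the stated probability, every ball contains a sample. ∎

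Next, for $x_0\in\Lambda_\delta$ and bounded $v$, put $\varphi_i(\tau)=\delta+g_i(x_0+\tau v)$. For $i\in I$, Taylor's theorem gives
$$\varphi_i(\tau)=\varphi_i(0)+s_i\tau+q_i(v)\tau^2+O\big(\tau^2(|\tau|+\sqrt\delta)\big),\tag{5}$$
where $|\varphi_i(0)|\le C\delta$ and $s_i=a_i\cdot v+O(|x_0|)$.

**Lemma 3 (Counting segments).** *Let $\Omega$ be a set of unit vectors, of surface measure $|\Omega|$, whose $T^\perp$-components have norm at most $\omega$. Put $\Pi=\delta^\nu(\omega/\delta+1/\sqrt\delta)$. Consider the pairs $(x,x')\in X^2$ whose segment has direction in $\Omega$ and meets $\Lambda_\delta$.*

*(a) The pairs of length at most $R$ that meet $\Lambda_\delta$ within distance $R'$ of $x$ have measure at most $C(\delta^\nu+R'\Pi)|\Omega|R^d$.*

*(b) If one endpoint is fixed at distance at least $c$ from $0$, the other ranges over a set of volume at most $C\Pi$.*

*Proof.* Sweeping a box with sides $b_j$ along the vector $R'v$ multiplies its volume by
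$$1+R'\textstyle\sum_j|v_j|/b_j.\tag{6}$$
This bounds the volume available to $x$ for each direction $v$. Polar coordinates for $x'-x$ then give (a).

For (b), each ray enters through a facet. The solid angle of the rays through a facet with normal $\mathbf n$ is at most $C$ times its area times $\sup_{v\in\Omega}|v\cdot\mathbf n|$. Sum over the facets. ∎

For a transparent pair with tabulated exponent $\lambda'$, we will use sets of directions on which $|a_l\cdot v|=O(\sqrt\delta)$ for $l\in L$. At a gate this gives $|\Omega|=O(\delta^{\ell/2})$ and $\Pi=O(\delta^{\nu-1})$. At a saddle it gives $|\Omega|=O(\delta^{(k-1)/2})$ and $\Pi=O(\delta^{\nu-1/2})$. In both cases,
$$\Pi|\Omega|\le C\delta^{2\lambda'},\qquad\Pi\le C\delta^{\lambda'+(d-1)/4}.\tag{7}$$

Finally, by compactness, there is $\eta_0>0$ such that for an opaque pair no unit vector satisfies all the weak conditions in (2) up to error $\eta_0$.

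### A.4 Proof of Theorem 1: Necessity

It suffices to prove $\mathbf P(\text{success})\le C(n\delta^\lambda+n^2\delta^{2\lambda})$.

**Saddles.** A successful roadmap has an edge through some $x_0\in Z_\delta$. Let $v$ be its direction, and fix a large constant $M$.

If an endpoint is within $M\sqrt\delta$ of $x_0$, it lies in
$$Y=F_\delta\cap\mathsf B_{(M+C)\sqrt\delta}(0),$$
which has volume $O(\delta^\nu)$ by (4).

Otherwise $\varphi_i(\pm M\sqrt\delta)>0$ for all $i\in I$. By (5), these two inequalities imply
$$|a_i\cdot v|\le CM\sqrt\delta,\qquad q_i(v)\ge-C/M^2-CM\sqrt\delta.\tag{8}$$

At an opaque saddle, (8) is impossible for large $M$ and small $\delta$. So success has probability $O(n\delta^\nu)$. At a transparent saddle, Lemma 3 and (7) show that the edges satisfying (8) contribute $O(n^2\delta^{2\lambda})$ for pairs of samples and $O(n\delta^\lambda)$ for query edges. Since $\lambda\le\nu$, the claim follows.

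**Gates.** All weights are less than $\nu$, so at a cost of $O(n\delta^\lambda)$ we may assume that no sample lies in $Z_\delta$.

Let $\mathcal C$ be the set of components reachable from that of $x_s$ using weights less than $\lambda$. A successful roadmap has an edge with exactly one endpoint whose side is in $\mathcal C$. This edge contains some $x_0\in Z_\delta$. Write its endpoints as
$$x=x_0-\tau_1v,\qquad x'=x_0+\tau_2v,\qquad|v|=1,\quad0<\tau_1\le\tau_2,$$
and set $\sigma=\min\{\tau_1,\sqrt\delta\}$ and $\varepsilon=\delta/\sigma\ge\sqrt\delta$.

*Claim. There are nonempty faces $A,B$ such that $[A]$ and $[B]$ are the sides of $x$ and $x'$, and:*

1. *$|a_l\cdot v|\le C\varepsilon$ for all $l\in L$;*
2. *if $(A,B)$ is opaque, then $\tau_2\le C\varepsilon$.*

*Proof of the claim.* Following the edge from either endpoint into $U$ shows that each of the two sides is represented by some nonempty face. Any two such faces are disjoint.

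Fix a large $M$. If $\varepsilon>M^{-2k-2}$, both assertions are trivial for a constant depending on $M$. Otherwise, choose $b=M^{2j}\varepsilon$ with $0\le j\le k$ so that no $|s_i|$ lies in $(b,M^2b]$. Then $Mb\le1/M$. Put
$$I_+=\{i:s_i>M^2b\},\qquad I_-=\{i:s_i<-M^2b\}.$$
In the remaining estimates of this proof, $C$ does not depend on $M$. For $i\in I_-$ and $\sigma\le\tau\le Mb$,
$$\varphi_i(\tau)\le C\delta-\tau(M^2b-CMb)\le C\delta-M^2\delta/2<0.$$
Likewise $\varphi_i(-\tau)<0$ for $i\in I_+$. Points with $|\tau|\ge Mb\geq M\sqrt\delta$ lie outside $\Lambda_\delta$.

Suppose $I_+\ne\emptyset$. It is violated at the free point $x_0-\sigma v$, so it is a face. The edge avoids $Z_\delta$ from that point to $x$, so $[I_+]$ is the side of $x$. Take $A=I_+$. If $I_+=\emptyset$, take any face $A$ representing the side of $x$.

If $\tau_2<Mb$, choose $B$ from $I_-$ in the same way. Then $|s_l|\le b$ on $L$, and both assertions hold.

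If $\tau_2\ge Mb$, take $B=S_\delta(x_0+Mbv)$. This is a nonempty face that contains $I_-$ and represents the side of $x'$. Since $A\cap B=\emptyset$, we have $s_i\ge-b$ on $A$, $s_i\le b$ on $B$, and $|s_l|\le b$ on $L$. The first assertion follows. Moreover, $\varphi_l(Mb)>0$ for $l\in L$, so (5) gives $q_l(v)\ge-C/M$. Thus $v$ satisfies the weak form of (2) up to error $C/M<\eta_0$, and the pair is not opaque. This proves the claim.

By the definition of $\mathcal C$, the weight $\lambda'$ of $(A,B)$ is at least $\lambda$. We count the edges for each of the finitely many pairs.

If $\tau_1\le\tau$ for some $\tau\in[\delta,\sqrt\delta]$, the first assertion puts $x$ in
$$Y(\tau)=\{|y|\le C\sqrt\delta,\ \ |\xi|\le C\tau,\ \ |a_l\cdot\xi|\le C\delta\ \ \forall l\in L\}.$$
The $a_l$, $l\in L$, are independent, so $\operatorname{vol}Y(\tau)\le C\delta^\nu(\tau/\delta)^{k-1-\ell}$.

*Transparent pairs.* Since $k\le d+1$, we have $\operatorname{vol}Y(\sqrt\delta)\le C\delta^{(d+\ell)/2}\le C\delta^{\lambda'}$. The remaining edges have $\varepsilon=\sqrt\delta$. By Lemma 3 and (7), they contribute $O(n^2\delta^{2\lambda'}+n\delta^{\lambda'})$.

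*Opaque pairs.* Put
$$\theta=\frac{\nu}{d+2k-\ell-3}\in(0,\tfrac12].$$
Direct substitution gives
$$\lambda'=\theta(d+k-2)=\nu-\theta(k-1-\ell)=\tfrac12\big(\nu+\theta(d+\ell-1)\big).\tag{9}$$
Hence $\operatorname{vol}Y(\delta^{1-\theta})\le C\delta^{\lambda'}$.

The remaining edges have $\sqrt\delta\le\varepsilon\le\delta^\theta$ and $\tau_2\le C\varepsilon$. They also have $\tau_1\le C\delta/\varepsilon$; when $\tau_1>\sqrt\delta$, this follows from $\tau_1\le\tau_2\le C\sqrt\delta$. Such edges lie near $0$, so they are not query edges. For $\varepsilon$ in a dyadic interval, Lemma 3(a) with $\omega=1$ and $|\Omega|\le C\varepsilon^\ell$ bounds their measure by $C\delta^\nu\varepsilon^{d+\ell-1}$. By (9), the sum over the intervals is $O(\delta^{2\lambda'})$.

A union bound over samples and pairs of samples completes the proof. ∎

### A.5 Proof of Theorem 1: Sufficiency

For a pair of weight $\lambda'$, we show that a crossing appears except with probability $Ce^{-cn\delta^{\lambda'}}$.

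At a gate, a crossing is an edge in $U$ with $S_\delta\subset A$ at one end and $S_\delta\subset B$ at the other. By $(**)$, its ends are joined to all samples in a ball $D_j\subset[A]$ and a ball $D_{j'}\subset[B]$, respectively. These balls contain samples except with probability $Ce^{-cn}$. At a saddle, a crossing is a path of samples between fixed compact subsets of the two query components.

In both cases, Lemma 2 then proves the theorem. At a gate we use one crossing for each edge of a path with weights at most $\lambda$. Below, $\eta$ is a sufficiently small constant.

**Transparent pairs.** Let $v_0$ be a unit solution of (2). Take $x_0\in\eta\Lambda_\delta$ and $v$ in
$$\Omega=\{v:|v|=1,\ |v-v_0|\le\eta,\ |a_l\cdot v|\le\eta\sqrt\delta\ \ \forall l\in L\}.$$
Then $\varphi_i(0)\ge\delta/2$ for all $i\in I$. For a small constant $\tau_0<r/2$ and $|\tau|\le\tau_0$, (5) gives
$$\varphi_l(\tau)\ge\delta/2-C\eta\sqrt\delta\,|\tau|+c\tau^2\ge\delta/4+c\tau^2/2\qquad(l\in L).$$
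On this interval $\varphi_i$ increases for $i\in A$ and decreases for $i\in B$. So $S_\delta\subset A$ for $\tau\le0$ and $S_\delta\subset B$ for $\tau\ge0$, and the segment is free.

Let $E$ consist of the pairs $(x_0-\tau_1v,\ x_0+\tau_2v)$ with $\tau_1,\tau_2\in[\tau_0/4,\tau_0]$. Each is a crossing. At a saddle, this uses the last display and the fact that $Q(v_0)>0$ forces $e\cdot v_0\ne0$.

To bound the measure of $E$ from below, restrict to $\tau_1\in[\tau_0/4,\tau_0/2]$ and $\tau_1+\tau_2\in[3\tau_0/4,\tau_0]$. For each $v$, (6) shows that the first endpoint ranges over volume at least $c\delta^{\nu-1}$ at a gate and $c\delta^{\nu-1/2}$ at a saddle. Also, $|\Omega|$ is at least $c\delta^{\ell/2}$ and $c\delta^{(k-1)/2}$, respectively. So $E$ has measure at least $c\delta^{2\lambda'}$.

Let $N$ count the ordered pairs in $E$ among $n_0=\lceil C_0\delta^{-\lambda'}\rceil$ samples. Then $\mathbf EN\ge cC_0^2$. Disjoint pairs are independent, so Lemma 3(b) and (7) give
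$$\operatorname{Var}N\le(2+Cn_0\Pi)\,\mathbf EN\le3\,\mathbf EN.$$
For large $C_0$, Chebyshev's inequality yields $\mathbf P(N=0)\le\frac12$. Now split the $n$ samples into $\lfloor n/n_0\rfloor$ independent batches.

**Opaque pairs at a gate.** Put $\varepsilon=\delta^\theta\ge\sqrt\delta$ and $\tau_1=\eta^2\delta/\varepsilon$. Consider the points $x=y-\tau_1v$ with
$$y\in T,\quad|y|\le\eta\sqrt\delta,\qquad v\in T^\perp,\quad|v-v_{AB}|\le\eta,\quad\varepsilon\le a_l\cdot v\le2\varepsilon\ \ (l\in L).$$
By (9), they fill a volume of at least $c\delta^{(d-k+1)/2}\tau_1^{k-1}\varepsilon^\ell\ge c\delta^{\lambda'}$.

Given such an $x$, consider the points $x'=x+R(v+v')$, where $\eta\varepsilon/2\le R\le\eta\varepsilon$ and $v'\perp v$. We require the $T$-component of $v'$ to have norm at most $1$, and its $T^\perp$-component norm at most $\eta\varepsilon$. These points fill a volume of at least $c\varepsilon^d\varepsilon^{k-2}=c\delta^{\lambda'}$.

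The segment $[x,x']$ passes through $x_0=y+\tau_1v'$, whose two components have norms at most $2\eta\sqrt\delta$ and $\eta^3\delta$. Apply (5) at $x_0$ with direction $v+v'$. We have $\varphi_i(0)\ge\delta/2$ for all $i\in I$, and $\varepsilon/2\le s_l\le3\varepsilon$ for $l\in L$. Hence, for $l\in L$,
$$\varphi_l\ge\delta/2-3\varepsilon\tau_1-C\tau_1^2>0\ \text{ on }[-\tau_1,0],\qquad\varphi_l(\tau)\ge\delta/2+\tau(\varepsilon/2-C\tau)>0\ \text{ on }[0,\eta\varepsilon].$$
The constraints in $A$ increase along the segment, and those in $B$ decrease. So $[x,x']$ is a crossing. Use half of the samples to find $x$ and the other half to find $x'$.

**Opaque saddles.** Fix a small constant $t^*$. For $|t|\le t^*$, put $\sigma(t)=\sqrt\delta+|t|$. For $0<\varrho\le\eta\sigma(t)$, define the cell
$$\mathcal R(t,\varrho)=\big\{|y-te|\le\varrho,\ \ |w|\le\min\{\varrho,\eta\sigma(t)^2\}\big\}.$$
The cell has diameter $O(\varrho)$. Along a segment between two of its points, $y$ is affine, and $w$ deviates from an affine function by $O(\varrho^2)$. So $|w|\le C\eta\sigma^2$ on the segment, while
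$$\delta+h_0(y)\ge\delta+Q(e)t^2-C\eta\sigma^2-C\sigma^3\ge c\sigma^2.$$
By (4), the segment is free.

Put $t_0=0$ and $t_{j+1}=t_j+\varrho_j/4$, where $\varrho_j=\eta\sigma(t_j)$. Stop when $t_j\ge t^*/2$. Let $\mathcal R_j'$ be $\mathcal R(t_j,\varrho_j)$ with both bounds divided by four. Then
$$\mathcal R_j'\cup\mathcal R_{j+1}'\subset\mathcal R(t_j,\varrho_j).\tag{10}$$
The last cell lies in a fixed compact subset of the goal component. Make the same construction for negative $t$. If every small cell contains a sample, we obtain a crossing.

Finally, $\operatorname{vol}\mathcal R'_j\ge c\,\sigma(t_j)^{2\nu}\ge c\delta^\nu(1+\eta/4)^j$. When $n\delta^\nu\ge1$, the probability of an empty cell is at most
$$2\sum_{j\ge0}e^{-cn\delta^\nu(1+\eta/4)^j}\le Ce^{-cn\delta^\nu}.$$
For smaller $n$ the required bound is trivial. ∎

### A.6 Proof of Theorem 2

Let $E_\delta$ be the set of pairs $(x,x')$ with both points outside the set $Y$ of Section A.4, with $x$ on the start side and $x'$ on the goal side, and with $[x,x']$ free and of length at most $r$. We first show that
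$$\delta^{-2\lambda}\operatorname{vol}(E_\delta)\to\kappa.\tag{11}$$

**Rescaling.** Write
$$x=\sqrt\delta\,y+\delta\zeta-\tau_1u,\qquad x'=\sqrt\delta\,y+\delta\zeta+\tau_2u,\qquad u=v+\sqrt\delta\,\beta,$$
where $v$ is a unit vector in $T$, $y\in T\cap v^\perp$, and $\zeta,\beta\in T^\perp$. The segment meets $\Lambda_\delta$ and satisfies (8). So all parameters are bounded on $E_\delta$, and $\tau_1,\tau_2\ge-C\sqrt\delta$. Changing variables first in $x'-x$ and then in $x$ gives
$$dx\,dx'=\delta^{2\lambda}(\tau_1+\tau_2)^{d-1}\,d\tau_1\,d\tau_2\,dy\,d\zeta\,d\beta\,dv.$$

At parameter $\tau$ along the line,
$$\delta+g_i=\delta P_i(\tau/\sqrt\delta)+O\big((\sqrt\delta+|\tau|)^3\big),\qquad P_i(s)=1+a_i\cdot(\zeta+s\beta)+q_i(y+sv).$$

Fix the parameters, with $\tau_1,\tau_2>0$. Suppose the pair belongs to $E_\delta$ along a sequence $\delta\to0$. Then $P_i\ge0$ on $\mathbb R$, so $q_i(v)\ge0$. This forces $e\cdot v\neq0$, and the order of the sides gives $e\cdot v>0$. Also, $\tau_1+\tau_2\le r$ and $f\ge0$ on the limiting segment.

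Conversely, suppose that $v\in\Omega_0$, that every $P_i$ is positive on $\mathbb R$, and that $(\tau_1,\tau_2)\in D(v)$. Then $\delta P_i(\tau/\sqrt\delta)$ is at least a positive multiple of $\delta+\tau^2$. So the segment is free on a fixed interval about $\tau=0$. The rest of it converges to a compact subset of $F_0$. Hence the pair belongs to $E_\delta$ for small $\delta$.

These two conditions differ on a null set. If $k\ge2$, then $q_i(v)=0$ together with $P_i\ge0$ forces a linear equation on $\beta$, and $\min P_i=0$ forces one on $\zeta$. If $k=1$, the corresponding exceptional sets lie on quadrics in $v$ and in $y$. The remaining difference is null by the no-grazing condition.

By dominated convergence, (11) follows once we show that, for $v\in\Omega_0$, the set $\{(y,\zeta,\beta):P_i>0\text{ on }\mathbb R\ \forall i\}$ has volume $W(v)$.

**The volume of the free lines.** Number the contacts $1,\dots,k$. Write $\mu_iP_i(s)=\alpha_i+b_is+m_is^2$, where $m_i=\mu_iq_i(v)$. With $Q(\cdot,\cdot)$ the associated bilinear form,
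$$\sum\alpha_i=1+Q(y),\qquad\sum b_i=2Q(y,v),\qquad\sum m_i=Q(v).$$
For fixed $y$, the map $(\zeta,\beta)\mapsto(\alpha_i,b_i)_{i<k}$ has Jacobian $J^2$. Positivity of $P_i$ means $\alpha_i>b_i^2/(4m_i)$.

Put $b_i'=b_i-2m_iQ(y,v)/Q(v)$, so that $\sum b_i'=0$. Integrating over the simplex of admissible $\alpha$ leaves $(1-G)_+^{k-1}/(k-1)!$, read as the indicator of $G<1$ if $k=1$, where
$$G=\Big(\frac{Q(y,v)^2}{Q(v)}-Q(y)\Big)+\sum_{i=1}^k\frac{b_i'^2}{4m_i}.$$
The first term is a positive definite form in $y$. By the Schur complement formula, its determinant is $|\det Q|_T|/Q(v)$. The second is a positive definite form in $b'_1,\dots,b'_{k-1}$, with determinant $4^{1-k}Q(v)/\prod m_i$. There are $d-1$ variables in all, and
$$\int_{\mathbb R^{d-1}}\frac{(1-|u|^2)_+^{k-1}}{(k-1)!}\,du=\frac{\pi^{(d-1)/2}}{\Gamma\big(k+\frac{d-1}2\big)}.$$
The volume is therefore $W(v)$, which proves (11).

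**Poisson limit.** We use the following theorem of Silverman and Brown [15]. For each $n$, let $X_1,\dots,X_n$ be i.i.d., and let $\iota_n$ be a symmetric $\{0,1\}$-valued function. If
$$\tbinom n2\,\mathbf E\,\iota_n(X_1,X_2)\to m\qquad\text{and}\qquad n^3\,\mathbf E\,\iota_n(X_1,X_2)\iota_n(X_1,X_3)\to0,$$
then $\sum_{i<j}\iota_n(X_i,X_j)$ converges in law to a Poisson variable with mean $m$.

For $\eta>0$, let $E_\delta^\eta\subset E_\delta$ consist of the pairs with $f>\eta$ at both ends. The convergence argument above also gives
$$\lim_{\eta\to0}\ \limsup_{\delta\to0}\ \delta^{-2\lambda}\operatorname{vol}(E_\delta\setminus E_\delta^\eta)=0.\tag{12}$$
The endpoints of pairs in $E_\delta^\eta$ stay away from $0$, so Lemma 3(b) and (7) verify the second hypothesis of the theorem. Applying it along subsequences, the probability that no pair of samples lies in $E_\delta^\eta$ is
$$\exp\big(-z^2\delta^{-2\lambda}\operatorname{vol}(E^\eta_\delta)\big)+o(1).$$
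Here we used $\operatorname{vol}F_\delta\to\operatorname{vol}F_0$, which holds because (R1) makes $\{f=0\}\cap X$ null.

If such a pair exists, then Lemma 2 gives success outside an event of probability $o(1)$. If none exists, success requires a sample in $Y$, a query edge through $Z_\delta$, or a pair in $E_\delta\setminus E_\delta^\eta$. The first two events have probability $O(n\delta^{\nu-1/2})=o(1)$, and (12) controls the third. Letting $\eta\to0$ proves the limit law. The sample count follows because success is monotone in $n$. ∎

### A.7 Proof of Theorem 3

**KNN rule, $\chi<\nu$.** With probability tending to one, $Y$ contains no sample and all query edges stay close to the query points. Every edge through $Z_\delta$ then satisfies (8), has length $R\ge M\sqrt\delta$, and has both ends within distance $2R$ of $0$. We claim that for either end $x$,
$$\operatorname{vol}(F_\delta\cap\mathsf B_R(x))\ge cR^{2\nu}.\tag{13}$$

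Suppose first that $R\le R_0$, a small constant, and let $x$ have coordinates $(w,y)$. By (4), $|w|\le CR^2$ and $Q(y)\ge-\delta-CR^3$. Put $y'=y\pm Re/2$, using the sign of $e\cdot y$. Then
$$Q(y')\ge Q(y)+Q(e)R^2/4\ge cR^2.$$
By (4), the points with $|w|\le\eta R^2$ whose $T$-coordinate is within $\eta R$ of $y'$ are free. They lie in $\mathsf B_R(x)$, which gives (13).

Now suppose that $R>R_0$. By (R1) and $(*)$, every point of the compact set $\{x\in X:f\ge0\}$ lies in the closure of $F_0$. So the continuous function $x\mapsto\operatorname{vol}(F_0\cap\mathsf B_{R_0}(x))$ is bounded below by a positive constant on $F_\delta$. This completes (13).

A KNN edge of length $R$ has an endpoint with fewer than $K$ other samples at distance less than $R$. Put $R_*=(\log^2n/n)^{1/(2\nu)}$. By (13), a Chernoff bound, and a union bound over pairs, with probability tending to one no edge through $Z_\delta$ is longer than $R_*$.

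By Lemma 3(a), the expected number of shorter such edges is at most
$$Cn^2\delta^{(d+2k-3)/2}R_*^{d+1}=C\log^4n\,\big(\sqrt\delta/R_*\big)^{d+2k-3}.$$
This tends to zero because $\chi<\nu$.

**KNN rule, $\chi>\nu$.** Put $u=C_2\log n/n=o(\delta^\nu)$. Use the cells of Section A.5, but now define $\varrho_j$ by
$$\varrho_j^{d-k+1}\min\{\varrho_j,\eta\sigma(t_j)^2\}^{k-1}=u.$$
Then $u^{1/d}\le\varrho_j\le\eta\sigma(t_j)$, and $\varrho_j$ is nonincreasing. So (10) still holds, there are $O(n)$ small cells, and each has volume at least $cu$.

If $x,x'\in\mathcal R(t_j,\varrho_j)$, then by (4) the free part of $\mathsf B_{|x-x'|}(x)$ lies in
$$\big\{|y-t_je|\le C\varrho_j,\ \ |w|\le C\min\{\varrho_j,\sigma(t_j)^2\}\big\}.$$
This enlarged cell has volume at most $Cu$. Continue the chain to $x_s$ and $x_g$ along fixed rectifiable paths in $F_0$, using overlapping balls of volume $u$ and their constant-factor enlargements.

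For large $C_2$, with probability tending to one every small cell or ball contains a sample. For $C_1$ large relative to $C_2$, a Chernoff bound shows that with probability tending to one every enlargement contains at most $K$ samples. Consecutive samples of the chain are then neighbors, and the segments between them are free.

**Shrinking radius, $\chi<d$.** Fix an integer $N$. Since $r_n\to0$, a simple solution path contains $N+1$ consecutive distinct samples within distance $(N+1)r_n+C\sqrt\delta$ of $0$. By (4), free points in this region have $|w|\le C_N(\delta+r_n^2)$. The expected number of such chains is therefore at most
$$n\Big(C_N\,n\,r_n^{d-k+1}(\delta+r_n^2)^{k-1}\Big)^N\le n\Big(C'_N\log n\,(\delta/r_n+r_n)^{k-1}\Big)^N.$$
Both $\delta/r_n$ and $r_n$ are bounded by a fixed positive power of $\delta$, and $k\ge2$. So this tends to zero when $N$ is large enough.

**Shrinking radius, $\chi>d$.** The curve $\{w=0,\ y=te,\ |t|\le t^*\}$ extends to a fixed rectifiable path from $x_s$ to $x_g$ on which $f\ge0$. Its clearance in $F_\delta$ is at least $c\delta$, while $r_n=o(\delta)$. Cover it by $O(1/r_n)$ balls of radius $r_n/4$ centered on the path. For large $C_1$, all of them contain samples with probability tending to one, and the PRM then succeeds. ∎
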